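\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbf X}
\newcommand{\Xt}{\widetilde{\mathbf X}}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\Y}{\mathbf Y}
\newcommand{\I}{\mathbf I}
\newcommand{\x}{\mathbf x}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\st}{\tilde s}
\newcommand{\lt}{\tilde l}
\newcommand{\St}{\widetilde S}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\Acc}{\mathit{Acc}}
\DeclareMathOperator{\tr}{tr}

\title{A short analysis of intermediate sampling\\
for determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
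For an $n\times d$ matrix $\X$, \citet{D19} showed that a spectral
approximation of $\X^\top\X$ and rough ridge leverage scores suffice to draw
from a slightly rescaled determinantal point process on the rows of $\X$, in
time independent of $n$. We give a short, elementary proof of this theorem,
for the same algorithm and under the same hypotheses. One calculation gives
the probability that a round of the algorithm accepts and returns a given set.
One product inequality then bounds both the rejection rate and the total
variation error. The proof needs no regularized determinantal process, no
Poisson Cauchy--Binet formula and no concentration theorem for determinantal
measures. It also saves a logarithmic factor in the running time and a
logarithmic term in the accuracy required of the input.
\end{abstract}

\section{Introduction}\label{s:intro}

A determinantal point process (DPP) is a random subset of a collection of
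vectors that favors subsets of large volume. Such processes arose in physics
\citep{M75} and are now used to select representative data \citep{KT12} and to
approximate matrices \citep{DM21}. For $\X\in\R^{n\times d}$, let $\X_T$
consist of the rows with indices in $T\subseteq[n]=\{1,\dots,n\}$. We write
$S\sim\DPP(\X)$ if
\[
  \Pr(S=T)=\frac{\det(\X_T\X_T^\top)}{\det(\I+\X\X^\top)}
  \qquad\text{for all }T\subseteq[n].
\]

When $n\gg d$, one wants to draw many such sets without reading all of $\X$
each time. The algorithm of \citet{D19} does this in rounds. A round proposes a
short i.i.d.\ sequence of rows and accepts or rejects it, and a classical DPP
sampler is run on the first accepted sequence. The main theorem of that paper
says that the output follows $\DPP(\rho\X)$ for some $\rho\approx1$, that this
law is close to $\DPP(\X)$, and that the time taken is polynomial in $d$ alone.
We derive it from two observations.
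\begin{enumerate}
\item \textit{Acceptance and output have a simple joint law.} If $\A$ is the
  given approximation of $\X^\top\X$, then for a parameter $\theta$ of the
  algorithm with $\theta^d\ge\frac12$,
  \begin{equation}\label{eq:intro}
    \Pr(\text{a round accepts and returns }T)
    =\theta^d\,\frac{\rho^{2|T|}\det(\X_T\X_T^\top)}{\det(\I+\A)}.
  \end{equation}
  The dependence on $T$ shows at once that the output follows $\DPP(\rho\X)$.
  The law of the accepted sequence is never needed.
\item \textit{Accuracy and speed follow from the same estimate.} Suppose $\A$
  has relative error $\eta$. In the fraction in \eqref{eq:intro}, give the
  numerator its least possible value and the denominator its greatest:
  \[
    \mu(T)=\frac{(1-\eta)^{|T|}\det(\X_T\X_T^\top)}
                {\det(\I+(1+\eta)\X^\top\X)}.
  \]
  The measure $\mu$ lies below both $\DPP(\rho\X)$ and $\DPP(\X)$, and $\mu/2$
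  lies below \eqref{eq:intro}. Its total mass is an explicit product close to
  one. Hence the two DPPs are close, and each round accepts with constant
  probability.
\end{enumerate}

Section~\ref{s:background} compares this argument with earlier ones, and
Section~\ref{s:main} states the algorithm and the theorem.
Section~\ref{s:mu} estimates the mass of $\mu$. Sections~\ref{s:correctness}
and~\ref{s:efficiency} prove the theorem, with the operation count in
Appendix~\ref{a:time}.

\section{Background and related work}\label{s:background}

Besides elementary linear algebra and probability, we use two classical facts.

\medskip\noindent\textbf{Normalization}\ \
For any $\B\in\R^{k\times d}$, with the empty determinant equal to $1$,
\begin{equation}\label{eq:norm}
  \sum_{J\subseteq[k]}\det(\B_J\B_J^\top)
  =\det(\I+\B\B^\top)=\det(\I+\B^\top\B).
\end{equation}
The first equality is the expansion in principal minors
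\citep[Theorem~2.1]{KT12}, and the second is Sylvester's identity.

\medskip\noindent\textbf{The spectral sampler}\ \
For any $\B\in\R^{k\times d}$, an exact sample from $\DPP(\B)$ can be drawn in
time $O(kd^2+d^3)$ \citep{HKPV06,KT12}; see \citet{BTA23} for an account of the
implementation. This is the subroutine in the last line of
Algorithm~\ref{alg:main}. As in these works, we count operations on real
numbers and charge $O(d^3)$ for a $d\times d$ eigendecomposition.

\subsection{Previous analyses of intermediate sampling}

Intermediate sampling was introduced for volume sampling by \citet{DWH18}. To
extend it to DPPs, \citet{D19} defines a family of laws on sequences, called
regularized DPPs (R-DPPs), and normalizes them by a Poisson version of the
Cauchy--Binet formula. He identifies the accepted sequence as an R-DPP, and
proves a composition theorem stating that a DPP drawn from an R-DPP is again a
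DPP. His total variation bound discards large sets using the concentration
theorem of \citet{PP14} and treats the others by a determinant perturbation
lemma.

The closest later analysis is that of \citet{DCV19}. For a modified acceptance
rule, they shorten the proof that the acceptance probability is at most one by
bounding a determinant by the exponential of a trace. Their sampler and that of
\citet{CDV20} are exact, so no total variation bound arises, but both papers
quote the R-DPP normalization and the composition theorem. The Poisson
determinant formula has since been placed in a general theory by \citet{DLM20}.
Other fast samplers, based on Markov chains \citep{ALV22} or on rejecting one
point at a time \citep{BTA23}, are different algorithms with different
guarantees. Table~\ref{tab:comparison} lists what our proof replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{r||p{6.3cm}|l}
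 & earlier proofs & \textbf{this paper}\\
\hline\hline
output law & R-DPPs, identification of the accepted sequence, composition
  theorem & formula \eqref{eq:intro}\\
\hline
acceptance rate & Poisson Cauchy--Binet formula, determinant perturbation
  & \eqref{eq:intro} and the mass of $\mu$\\
\hline
total variation & concentration of $|S|$, truncation, determinant perturbation
  & the mass of $\mu$
\end{tabular}
\caption{Ingredients used for the three main claims.}
\label{tab:comparison}
\end{table}

\subsection{Ideas taken from earlier work}

The cancellation and the count behind \eqref{eq:intro} come from the proof of
the composition theorem in \citet{D19}; \citet{PC26} use a similar count for
sequences of fixed length. Our change is to make this calculation before
conditioning on acceptance. It then requires no normalizing constant, and it
gives the acceptance rate as well. Lemma~\ref{l:valid} adapts the trace
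argument of \citet{DCV19} to the original acceptance rule. Bounding total
variation by a common lower bound is the standard coupling argument. The point
here is that the same lower bound also controls the running time.

\section{Main result}\label{s:main}

Let $\x_1^\top,\dots,\x_n^\top$ be the rows of $\X$. A zero row is never
selected, so we assume there are none. For a non-zero positive semi-definite
matrix $\A\in\R^{d\times d}$, set
\[
  l_i=\x_i^\top(\I+\A)^{-1}\x_i,\quad
  \hat s=\sum_{i=1}^n l_i,\quad
  \st=\tr\big(\A(\I+\A)^{-1}\big),\quad
  q=\lceil 2d\st\rceil,\quad
  \theta=1-\frac{\st}{q}.
\]
Thus $1-\frac1{2d}\le\theta<1$. Let $\Xt$ be the matrix with rows
$\sqrt{\st/(\theta q\,l_i)}\;\x_i^\top$. For a sequence $\sigma\in[n]^K$, let
$\Xt_\sigma$ list the corresponding rows, with repetitions, and define
\[
  a(\sigma)=\theta^{K+d}\,\e^{\st}\,
  \frac{\det(\I+\Xt_\sigma^\top\Xt_\sigma)}{\det(\I+\A)}.
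\]
The procedure below is Algorithm~2 of \citet{D19}, whose constant $C_K$ equals
$\theta^{-K-d}\e^{-\st}$.

\begin{algorithm}[H]
\caption{Intermediate sampling \citep{D19}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\X$, $\A$, and a sampling oracle for weights
  $\lt=(\lt_1,\dots,\lt_n)$
\REPEAT
\STATE draw $K\sim\mathrm{Poisson}(q)$
\STATE draw $\sigma_1,\dots,\sigma_K$ i.i.d.\ from
  $(l_1/\hat s,\dots,l_n/\hat s)$, by rejection from $\lt$\label{line:iid}
\STATE draw $\Acc\sim\mathrm{Bernoulli}(a(\sigma))$
\UNTIL{$\Acc=1$}
\RETURN $\sigma_{\St}=\{\sigma_j:j\in\St\}$, where $\St\sim\DPP(\Xt_\sigma)$
\end{algorithmic}
\end{algorithm}

A call to the oracle has unit cost. It returns an index $i$ with probability
proportional to $\lt_i$, together with the value $\lt_i$. In
line~\ref{line:iid} this index is kept with probability $l_i/(2\lt_i)$, and
otherwise the call is repeated. Under \eqref{eq:cond2} below, that probability
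lies in $[\frac13,1]$, and a kept index has the required law. The algorithm
never computes $\hat s$, and it forms only the rows of $\Xt$ that it samples.

\begin{definition}[total variation]
For distributions $P$ and $Q$ on the subsets of $[n]$, we call $Q$ an
$\epsilon$-approximation of $P$ if $\frac12\sum_T|P(T)-Q(T)|\le\epsilon$.
\end{definition}

\begin{theorem}\label{t:main}
Let $S\sim\DPP(\X)$ and $\bar s=\max\{1,\E|S|\}$. Let $\epsilon\in[0,1]$ and
$0\le\eta\le\epsilon/(4\bar s)$, and assume
\begin{align}
  (1-\eta)\X^\top\X&\preceq\A\preceq(1+\eta)\X^\top\X,\label{eq:cond1}\\
  \tfrac12\,l_i&\le\lt_i\le\tfrac32\,l_i\qquad\text{for all }i\in[n].
  \label{eq:cond2}
\end{align}
Then Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item Its output satisfies $\sigma_{\St}\sim\DPP(\rho\X)$ with
  $\rho=\sqrt{\st/\hat s}$. Moreover, $|\rho-1|\le\eta$ and
  $\big|\E|\sigma_{\St}|-\E|S|\big|\le\epsilon/4$.
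\item The law of its output is an $(\epsilon/2)$-approximation of $\DPP(\X)$.
\item For every $\delta\in(0,1)$, it runs in time $O(d^3\bar s\log(2/\delta))$
  with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

This contains the main theorem of \citet{D19}. There
$\eta=\epsilon/(4\bar s+C\ln(9/\epsilon))$ with $C\ge0$, both error bounds are
$\epsilon$, part~2 is asserted for a suitable constant $C$, and the logarithm
in part~3 is squared. Theorem~\ref{t:main} allows every $C\ge0$, including
$C=0$. The construction of $\A$ and $\lt$ by sketching is a separate
proposition of that paper, and it plays no role here.

The hypotheses of Theorem~\ref{t:main} are in force from now on. In particular,
$\eta\le\frac14$.

\section{A common lower bound for rescaled DPPs}\label{s:mu}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\X^\top\X$, and write
$w(T)=\det(\X_T\X_T^\top)$. For $u>0$, identity \eqref{eq:norm} gives
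\[
  Z(u):=\sum_{T\subseteq[n]}u^{|T|}w(T)=\prod_{j=1}^d(1+u\lambda_j).
\]
Therefore $\DPP(\sqrt u\,\X)$ has probabilities and expected size
\[
  P_u(T)=\frac{u^{|T|}w(T)}{Z(u)},\qquad
  s(u)=\frac{uZ'(u)}{Z(u)}=\sum_{j=1}^d\frac{u\lambda_j}{1+u\lambda_j}.
\]
Since $s(1)=\E|S|\le\bar s$, we have $\eta\,s(1)\le\epsilon/4$.

\begin{lemma}\label{l:mu}
The measure $\mu(T)=(1-\eta)^{|T|}w(T)/Z(1+\eta)$ has total mass at least
$1-\epsilon/2$. If $|u-1|\le\eta$, then $P_u\ge\mu$ pointwise and
$|s(u)-s(1)|\le\epsilon/4$.
\end{lemma}
\begin{proof}
Using $\prod_j(1-y_j)\ge1-\sum_jy_j$ for $y_j\in[0,1]$, we get
\[
  \sum_T\mu(T)=\frac{Z(1-\eta)}{Z(1+\eta)}
  =\prod_{j=1}^d\Big(1-\frac{2\eta\lambda_j}{1+(1+\eta)\lambda_j}\Big)
  \ge1-2\eta\,s(1)\ge1-\frac\epsilon2.
\]
The bound $P_u\ge\mu$ holds because $u\ge1-\eta$ and $Z(u)\le Z(1+\eta)$.
Finally,
\[
  |s(u)-s(1)|=\sum_{j=1}^d\frac{|u-1|\,\lambda_j}{(1+u\lambda_j)(1+\lambda_j)}
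  \le\eta\,s(1)\le\frac\epsilon4.\qedhere
\]
\end{proof}

\section{Correctness of Algorithm~\ref{alg:main}}\label{s:correctness}

We first check that $a(\sigma)$, which is positive, is a probability.

\begin{lemma}\label{l:valid}
For every $K\ge0$ and $\sigma\in[n]^K$, we have $a(\sigma)\le1$.
\end{lemma}
\begin{proof}
Let $\Y=\theta\,(\I+\A)^{-1/2}(\I+\Xt_\sigma^\top\Xt_\sigma)(\I+\A)^{-1/2}$,
a positive definite matrix. We have $\tr((\I+\A)^{-1})=d-\st$, and each row of
$\Xt_\sigma$ contributes $\st/q=1-\theta$ to the trace of $\Y$. Hence
\[
  \tr\Y=\theta(d-\st)+(1-\theta)K\le d-\st+(1-\theta)K.
\]
Apply $y\le\e^{y-1}$ to the eigenvalues of $\Y$, and then to $\theta$:
\[
  a(\sigma)=\theta^K\e^{\st}\det\Y
  \le\theta^K\e^{\st+\tr\Y-d}
  \le\big(\theta\,\e^{1-\theta}\big)^K\le1.\qedhere
\]
\end{proof}

For the analysis, imagine that every round draws its own
$\St\sim\DPP(\Xt_\sigma)$, independently of $\Acc$ given $\sigma$. The output
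is then $\sigma_{\St}$ from the first accepting round.

\begin{lemma}\label{l:round}
In a single round, for every $T\subseteq[n]$,
\[
  \Pr(\Acc=1,\ \sigma_{\St}=T)=\theta^d\,\frac{\rho^{2|T|}\,w(T)}{\det(\I+\A)}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:norm}, the determinant in the numerator of $a(\sigma)$ is the
normalizing constant of $\DPP(\Xt_\sigma)$. So for each set of positions
$J\subseteq[K]$,
\[
  \Pr(\Acc=1,\ \St=J\mid\sigma)
  =\theta^{K+d}\,\e^{\st}\,
   \frac{\det(\Xt_{\sigma_J}\Xt_{\sigma_J}^\top)}{\det(\I+\A)}.
\]
This vanishes if $\sigma$ repeats an index on $J$. We therefore sum over those
$J$ on which $\sigma$ lists $T$ without repetition. Put $t=|T|$. Given $K$, the
expected number of such $J$ is $t!\binom Kt\prod_{i\in T}(l_i/\hat s)$, and for
each of them the determinant in the numerator equals
$w(T)\prod_{i\in T}\st/(\theta q\,l_i)$. The factors $l_i$ cancel, leaving
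\[
  \Pr(\Acc=1,\ \sigma_{\St}=T)
  =\theta^d\,\frac{\rho^{2t}\,w(T)}{\det(\I+\A)}\cdot
   \E\bigg[\frac{\theta^K\e^{\st}}{(\theta q)^t}\;t!\binom Kt\bigg].
\]
Since $K\sim\mathrm{Poisson}(q)$ and $q-\st=\theta q$, the expectation is
$\sum_{k\ge t}\e^{-\theta q}(\theta q)^{k-t}/(k-t)!=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, parts 1 and 2]
The rounds are i.i.d.\ and accept with positive probability, so the output has
the law of $\sigma_{\St}$ in one round conditioned on $\Acc=1$. By
Lemma~\ref{l:round}, this law is proportional to $\rho^{2|T|}w(T)$. It is
therefore $P_{\rho^2}$, which is $\DPP(\rho\X)$.

Taking the trace of \eqref{eq:cond1} against the positive definite matrix
$(\I+\A)^{-1}$ gives $(1-\eta)\hat s\le\st\le(1+\eta)\hat s$. Thus
$|\rho-1|\le|\rho^2-1|\le\eta$, and Lemma~\ref{l:mu} with $u=\rho^2$ gives the
bound on the expected size. By the same lemma, $P_{\rho^2}$ and $P_1$ both
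dominate $\mu$, so
\[
  \frac12\sum_T|P_{\rho^2}(T)-P_1(T)|
  =1-\sum_T\min\{P_{\rho^2}(T),P_1(T)\}
  \le1-\sum_T\mu(T)\le\frac\epsilon2.\qedhere
\]
\end{proof}

\section{Efficiency of rejection sampling}\label{s:efficiency}

The measure $\mu$ also shows that few rounds are needed.

\begin{lemma}\label{l:efficiency}
Each round accepts with probability at least $\frac14$, and
$1\le q\le4d\bar s$.
\end{lemma}
\begin{proof}
By \eqref{eq:cond1}, the ordered eigenvalues of $\A$ are at most those of
$(1+\eta)\X^\top\X$. Hence $\det(\I+\A)\le Z(1+\eta)$ and $\st\le s(1+\eta)$.
We also have $\rho^2\ge1-\eta$ and $\theta^d\ge(1-\frac1{2d})^d\ge\frac12$.
The probability in Lemma~\ref{l:round} is therefore at least $\mu(T)/2$, and
summing over $T$ gives
\[
  \Pr(\Acc=1)\ge\frac12\sum_T\mu(T)\ge\frac14.
\]
By Lemma~\ref{l:mu}, $0<\st\le s(1+\eta)\le\bar s+\frac14$, which gives the
bounds on $q=\lceil2d\st\rceil$.
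\end{proof}

A round thus handles $O(d\bar s)$ rows on average, at cost $O(d^2)$ each, and
at most four rounds are needed on average. Appendix~\ref{a:time} turns this
into the tail bound of part~3.

\appendix

\section{Time complexity (proof of Theorem~\ref{t:main}, part 3)}\label{a:time}

Computing $(\I+\A)^{-1}$, $\det(\I+\A)$ and $\st$ takes time $O(d^3)$, once.
After that, each oracle call requires $O(d^2)$ operations to evaluate $l_i$.
Drawing $K$ and evaluating $a(\sigma)$ take time $O(Kd^2+d^3)$, as does the
final call to the spectral sampler. A round makes at least $K$ oracle calls.
Hence, if the algorithm stops within $m$ rounds and makes at most $N$ oracle
calls, its running time is $O(Nd^2+md^3)$.

Take $m=\lceil4\ln(2/\delta)\rceil$, and consider $m$ independent rounds, run
regardless of acceptance. By Lemma~\ref{l:efficiency}, they all reject with
probability at most $(3/4)^m\le\e^{-m/4}\le\delta/2$.

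These rounds request $L\sim\mathrm{Poisson}(mq)$ indices in total. The numbers
of oracle calls spent on the individual indices are i.i.d.\ and independent of
$L$. Each is a geometric variable $G$ with success probability $p\ge\frac13$,
so $\E[(6/5)^G]=6p/(6p-1)\le2$. Their sum $N$ therefore satisfies
$\E[(6/5)^N]\le\E[2^L]=\e^{mq}$. Since $(6/5)^{12}>\e^2$ and $q\ge1$, Markov's
inequality gives
\[
  \Pr(N\ge12mq)\le\e^{mq}\,\e^{-2mq}\le\e^{-m}\le\delta/2.
\]
With probability at least $1-\delta$, the running time is thus
$O(mqd^2+md^3)$. As $q\le4d\bar s$, this is $O(d^3\bar s\log(2/\delta))$.\qed

\end{document}
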